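# Sharp Integrality Gaps of Convex Tensor Cone Relaxations for High-order Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke and Honorio partition $n$ entities, given an affinity tensor of even order $m$, by a program over the Carathéodory symmetric tensor cone. Their work involves two weaker programs: their dual certificate uses only the diagonal and balance constraints, and their solver passes to the positive semidefinite tensor cone. For every even $m\ge4$ we show that these programs have integrality gaps $\Theta(n^{1-2/m})$ and $\Theta(n^{m/2-1})$, respectively. The main tool is dimension-free: the Gaussian moment tensor remains a moment tensor under every perturbation whose flattenings all have small operator norm. We also prove that the positive semidefinite program misses the true partition even without noise, and that it is NP-hard. The last result answers a question of Ke and Honorio.

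## 1 Introduction

Convex relaxation is a standard way to split a network into two groups. For pairwise affinities the usual relaxation is a semidefinite program. By Grothendieck's inequality, it overestimates the largest absolute value of the objective by at most a constant factor. When entities interact in groups of $m$, the affinities form a tensor, and the semidefinite cone has several inequivalent extensions. One would like to know how much each extension loses.

Ke and Honorio (2022) work with the cone of sums of $m$-th powers, and fix to $1$ every entry whose indices pair up. Their dual certificate is a diagonal tensor, so it can succeed only if the true partition stays optimal after most of these constraints are dropped. For computation they enlarge the cone to all positive semidefinite (PSD) tensors, and they leave the complexity of that program open. We determine the cost of both steps.

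The closest earlier work falls into three groups. In Banach space theory, Varopoulos (1974) showed that the direct trilinear extension of Grothendieck's inequality fails. Diagonal certificates correspond to *dominated* polynomials, and non-dominated polynomials are known to exist in every degree $m\ge3$ (Botelho et al., 2010). In optimization, Khot and Naor (2008) and He et al. (2013) approximate forms on the cube by randomizing some of the arguments. Their algorithms do not bound the value of a program over PSD tensors. In convex geometry, Blekherman (2004, 2006) studied extremal ellipsoids and volumes of the cone of nonnegative forms. Volumes describe typical directions, while an integrality gap depends on all of them.

To our knowledge, the order of neither gap was known. Standard arguments give $O(n)$ for the diagonal program and, through the Bohnenblust–Hille inequality, $O(n^{(m-1)/2})$ for the PSD program.

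**Summary of Contributions.**

- We prove matching upper and lower bounds for both gaps (Theorem 1). Both exponents vanish at $m=2$, which is the case of Grothendieck's inequality.
- We show that the Carathéodory cone contains a ball of constant radius in the flattening norm around the Gaussian moment tensor (Lemma 2).
- We show that enlarging the cone to the sums of squares, or further, destroys exact partitioning (Theorem 2).
- We prove that the PSD program is NP-hard (Theorem 3).

## 2 Problem Setting and Notation

Throughout, $m=2d\ge4$ is fixed, and $n=2N$ is large. Constants $c,C$ and those in asymptotic notation depend only on $m$. We put $\gamma=(m-1)!!$.

Let $\mathcal S^{n,m}$ be the space of real symmetric tensors of order $m$ and dimension $n$, with the entrywise inner product and Frobenius norm $\|\cdot\|_F$. We identify a tensor $A$ with the form $A(x)=\langle A,x^{\otimes m}\rangle$. We use three cones,
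$$\mathcal V\subset\Sigma\subset\mathcal S_+ .$$
The *Carathéodory cone* $\mathcal V$ consists of the finite sums of tensors $u^{\otimes m}$. The cone $\Sigma$ consists of the sums of squares of forms of degree $d$. The *PSD cone* $\mathcal S_+$ consists of the nonnegative forms. The cones $\mathcal V$ and $\mathcal S_+$ are dual to each other (Ke and Honorio, 2022, Lemmas 6 and 7).

Let $\sigma_2$ be the set of $m$-tuples in which every index occurs an even number of times. A monomial is *even* if all its exponents are even, and the *even part* of a form is the sum of its even terms. The constraint $Y_{\sigma_2}=1$ says that the even part of $Y$ is
$$R_n(x):=\mathbb E\,(s^\top x)^m,\qquad s\text{ uniform on }\{\pm1\}^n .$$
The coefficients of $R_n$ are nonnegative. That of $x_i^m$ is $1$, and that of a product of $d$ distinct squares is $m!/2^d=\gamma\, d!$. By the Jensen and Khintchine inequalities,
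$$\|x\|^m\le R_n(x)\le\gamma\|x\|^m. \tag{1}$$
We write $e_d$ for the elementary symmetric polynomial of degree $d$, and $x^2$ for the entrywise square of $x$.

**Definition 1 ($m$-HPM; Ke and Honorio, 2022).** Let $y^*\in\{\pm1\}^n$ satisfy $\mathbf 1^\top y^*=0$, and put $Y^*=y^{*\otimes m}$. Let $T_k$ be the sum of all tensor products with $k$ factors $\mathbf 1$ and $m-k$ factors $y^*$. A random tensor $W$ is a *homogeneous polynomial model* in the class $m$-HPM$(n,p,\sigma^2,B)$ if
$$\mathbb EW=\sum_{k=0}^m p_kT_k,\qquad \mathbb E\|W-\mathbb EW\|_F^2\le\sigma^2,\qquad |W_{i_1\dots i_m}|\le B .$$

**Definition 2 (Integrality Gap).** Call $W\in\mathcal S^{n,m}$ *multilinear* if it vanishes whenever two indices coincide, as the adjacency tensor of a hypergraph does. Put $\operatorname{opt}(W)=\max_{y\in\{\pm1\}^n}|W(y)|$. For a set $\mathcal F$ of tensors, let
$$\operatorname{gap}(\mathcal F)=\sup_{W\ne0\text{ multilinear}}\ \sup_{Y\in\mathcal F}\ \frac{|\langle W,Y\rangle|}{\operatorname{opt}(W)} .$$

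**Definition 3 (Flattening Norm).** Let $T$ be a tensor of order at least two, not necessarily symmetric. A *flattening* of $T$ is a matrix obtained by splitting its index positions into a nonempty set of row positions and a nonempty set of column positions. We write $\|T\|_\flat$ for the largest operator norm of a flattening.

## 3 Tensor Cones and Flattening Lemmas

This section collects the lemmas behind our analysis. Their proofs are in Appendix A.

**Lemma 1 (Contraction).** *Let $S*T$ be obtained by contracting one or more indices of $S$ with indices of $T$. If each tensor keeps at least one free index, then $\|S*T\|_\flat\le\|S\|_\flat\|T\|_\flat$.*

Lemma 1 lets us solve a moment problem with constants that do not depend on $n$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\Gamma=\mathbb E\,g^{\otimes m}$.

**Lemma 2 (Gaussian Neighborhood).** *There is $c_0=c_0(m)>0$ such that $\Gamma+T\in\mathcal V$ for every $n$ and every $T\in\mathcal S^{n,m}$ with $\|T\|_\flat\le c_0$. Consequently,*
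$$|\langle T,Y\rangle|\le c_0^{-1}\,\|T\|_\flat\ \mathbb E\,Y(g)\qquad\text{for all }T\in\mathcal S^{n,m},\ Y\in\mathcal S_+ . \tag{2}$$

One always has $\|T\|_\flat\le\|T\|_F$, and for a random tensor the flattening norm is smaller by a factor of order $\sqrt n$. This saving is what makes the PSD bound sharp. The next lemma relates the flattening norm to the combinatorial optimum.

**Lemma 3 (Weighted Factorization).** *For every multilinear $W$ there is a positive probability vector $\mu$ such that the tensor $T_{i_1\dots i_m}=W_{i_1\dots i_m}/\sqrt{\mu_{i_1}\cdots\mu_{i_m}}$ satisfies*
$$\|T\|_\flat\le Cn^{d-1}\operatorname{opt}(W).$$

The last lemma handles the balance constraint.

**Lemma 4 (Doubling).** *Split $[n]$ into pairs $(a_k,b_k)$, $k\in[N]$, and put $z_k=x_{a_k}-x_{b_k}$. For $Y\in\mathcal S^{N,m}$ define $\widetilde Y(x)=Y(z)$. Then $\widetilde Y(\mathbf 1)=0$, and the subtensor of $\widetilde Y$ on $a_1,\dots,a_N$ is $Y$. Each of the three cones contains $\widetilde Y$ exactly when it contains $Y$. If $Y$ has unit diagonal, or satisfies $Y_{\sigma_2}=1$, then so does $\widetilde Y$.*

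## 4 Convex Relaxations and Their Limits

### 4.1 Three Conic Programs

Each program maximizes $\langle W,Y\rangle$ subject to the balance constraint $\langle Y,\mathbf 1^{\otimes m}\rangle=0$ and one of the following:
$$Y\in\mathcal V,\qquad Y_{\sigma_2}=1; \tag{C}$$
$$Y\in\mathcal V,\qquad Y_{i\dots i}=1\ \text{ for all } i; \tag{D}$$
$$Y\in\mathcal K,\qquad Y_{\sigma_2}=1. \tag{P}$$
In (P), $\mathcal K$ is any cone with $\Sigma\subseteq\mathcal K\subseteq\mathcal S_+$. We denote the feasible sets of (D) and (P) by $\mathcal D$ and $\mathcal P(\mathcal K)$.

Program (C) is that of Ke and Honorio. Their optimality condition (their Lemma 8) asks for a diagonal tensor $V$ with trace $\langle W,Y^*\rangle$ such that $V(u)\ge W(u)$ for all $u\perp\mathbf 1$. Such a $V$ makes $Y^*$ optimal for (D). Program (P) with $\mathcal K=\mathcal S_+$ is the subject of their Appendices C and D.

For matrices the three programs coincide. For $m\ge4$, program (C) is the combinatorial problem itself, so any loss comes from the two weakenings.

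**Lemma 5 (Exactness).** *The feasible set of (C) is the convex hull of the tensors $y^{\otimes m}$ with $y\in\{\pm1\}^n$ and $\mathbf 1^\top y=0$.*

### 4.2 Integrality Gaps

**Theorem 1.** *For every even $m\ge4$ and every cone $\Sigma\subseteq\mathcal K\subseteq\mathcal S_+$,*
$$\operatorname{gap}(\mathcal D)=\Theta\big(n^{1-2/m}\big),\qquad \operatorname{gap}\big(\mathcal P(\mathcal K)\big)=\Theta\big(n^{m/2-1}\big).$$
*Both estimates also hold without the balance constraint.*

*Proof Sketch.* Rescale the coordinates by the weights of Lemma 3. The Gaussian mean of a form depends only on its even part, which (P) prescribes, so (2) gives the upper bound for (P). For (D), we interpolate between Lemma 3 and the bound on the cube. The lower bounds come from a Hadamard construction and from a product of two random forms. Appendix B gives the details. ∎

### 4.3 Exact Partitioning and Complexity

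The failure of (P) is not confined to worst-case inputs.

**Theorem 2.** *Let $W$ belong to $m$-HPM$(n,p,\sigma^2,B)$ with $p_0\ne0$. Then*
$$\mathbb P\{Y^*\text{ is optimal for (P)}\}\le\frac{C\sigma^2}{p_0^2\,n^m}.$$
*If the entries of $W$ are independent up to symmetry, this probability is also at most $2\exp(-cp_0^2n^m/B^2)$.*

In particular, $Y^*$ is never optimal for noiseless data with $p_0\neq0$. The PSD cone also does not make the problem tractable.

**Theorem 3.** *Given a rational symmetric tensor $Y$ with $Y_{\sigma_2}=1$ and $\langle Y,\mathbf 1^{\otimes m}\rangle=0$, it is coNP-hard to decide whether $Y\in\mathcal S_+$. Solving (P) with $\mathcal K=\mathcal S_+$ is NP-hard under Turing reductions.*

Here "solving" means finding, for a given rational $\varepsilon>0$, a tensor within distance $\varepsilon$ of the feasible set whose objective is at least the optimum minus $\varepsilon$.

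## 5 Discussions

Hillar and Lim (2013) proved hardness of membership in $\mathcal S_+$ and in $\mathcal V$ for unconstrained tensors of order four. Ke and Honorio observed that the PSD reduction stores the instance in the entries that $Y_{\sigma_2}=1$ fixes. Our reduction stores it in the entries with distinct indices.

We measure the signal by $p_0$. Theorem 1 of Ke and Honorio is stated in terms of a quantity $2^{1-m}F(m,p)-p_0$, which their proof needs to be positive. However, the two sums whose minimum defines $F$ equal $2^{m-1}(p_0\pm p_1)$, so this quantity is $-|p_1|$. We do not use that theorem.

Our results have three limitations.

- The upper bounds in Theorem 1 compare with the optimum over all sign vectors. The lower bounds also hold against the optimum over balanced ones.
- Theorem 2 concerns recovery without rounding, as in the original paper. It does not exclude rounding a solution of (P).
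- Requiring $Y\in\Sigma$ differs from the Lasserre relaxation, which uses the smaller cone $\Sigma^*$ (see Kim et al., 2017). Our lower bounds do not cover that cone.

## 6 High-order Example Models

Two members of the class of $m$-HPMs, both with $p=(p_0,0,\dots,0)$ and $p_0>0$, show what the gaps mean for recovery. The proofs are in Appendix D.

Let $L$ be a power of two. Let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix, and let $H$ be that matrix divided by $\sqrt L$. On $m$ blocks of $L$ variables define
$$w(x)=\frac1L\sum_{k=1}^L x^{(1)}_k\cdots x^{(m-2)}_k\,(Hx^{(m-1)})_k\,(Hx^{(m)})_k . \tag{3}$$
The last two blocks select an index $k$, as in the address functions of Boolean analysis.

**Example Model 1 (Hadamard Noise).** Let $n=2mL$. Pair each entity with another from the same group, and define $z$ as in Lemma 4. For a uniform random sign $\zeta$ and a noise level $\theta>0$, let
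$$W(x)=p_0\big(Y^*(x)+\zeta\,\theta\,n^m\,w(z/2)\big).$$

**Proposition 1.** *If $\theta<2/m$, then $Y^*$ is the unique solution of (C). If $\theta>L^{-(1-2/m)}$, then $Y^*$ is not optimal for (D), so no diagonal certificate exists.*

Thus diagonal certificates can underestimate the noise that (C) tolerates by a factor of order $n^{1-2/m}$.

**Example Model 2 (Random Signs).** Let $W=p_0Y^*+Z$. Here $Z$ is multilinear, and its entries at distinct indices are uniform signs, independent up to symmetry.

Ke and Honorio assess their solver by the overlap $h(Y)=\langle Y,Y^*\rangle/n^m$, which is $1$ at the truth. Put
$$\kappa_m=\gamma/d!=2^{-d}\tbinom md,\qquad\text{so that }\kappa_4=3/2 .$$

**Proposition 2.** *In Example Model 2, the following hold with probability $1-O(1/n)$.*

1. *If $p_0^2\ge Cn^{1-m}\log n$, then $Y^*$ is the unique solution of (C).*
2. *The value of (P) with $\mathcal K=\mathcal S_+$ is $\Theta(p_0n^m+n^{m-1/2})$, while $\langle W,Y^*\rangle=p_0n^m+O(n^{(m+1)/2})$.*
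3. *Every solution $\widehat Y$ of that program has $h(\widehat Y)=\kappa_m+O\big(\frac1n+\frac1{p_0\sqrt n}\big)$.*

Part 1 is the familiar maximum likelihood rate (Kim et al., 2017), included for comparison. By part 2, the truth attains a constant fraction of the PSD optimum only when $p_0^2=\Omega(1/n)$, whatever the order $m$. Above this scale the overlap tends to $\kappa_m>1$. We do not determine the overlap below it.

## Appendix A: Proofs of Tensor Lemmas

**Proof of Lemma 1.** Fix a flattening of $S*T$. Let $r_S,c_S$ be the sets of row and column positions that come from $S$, and define $r_T,c_T$ likewise. Let $J$ be the set of contracted positions.

Both tensors have a free index, and the flattening has both a row position and a column position. After transposing if necessary, we may therefore assume that $r_S$ and $c_T$ are nonempty.

Let $S'$ be the flattening of $S$ with rows $r_S$ and columns $c_S\cup J$. Let $T'$ be the flattening of $T$ with rows $J\cup r_T$ and columns $c_T$. The given flattening equals $(S'\otimes I_{r_T})(I_{c_S}\otimes T')$, whose norm is at most $\|S'\|\,\|T'\|$. ∎

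**Proof of Lemma 2.** We perturb $g$ by a polynomial map, as in Cornish–Fisher expansions (see Davie, 2014). Lemma 1 makes the estimates dimension-free. Related bounds for graphs of matrices appear in Mingo and Speicher (2012).

Let $A=(A_2,\dots,A_m)$, where $A_k$ is a symmetric tensor of order $k$, and put $\|A\|=\max_k\|A_k\|_\flat$. Define a centered random vector $X$ by
$$X_i=g_i+\sum_{k=2}^m\ \sum_{j_1,\dots,j_{k-1}}(A_k)_{i j_1\dots j_{k-1}}\ {:}g_{j_1}\cdots g_{j_{k-1}}{:}\,,$$
where the colons denote the Wick product.

We use the diagram formula (Peccati and Taqqu, 2011, Chapter 7). It states that the joint cumulant of $r$ Wick products is a sum over perfect matchings of their factors. A matching is included if it pairs no two factors of the same product and connects all $r$ products. Its contribution is the product of the covariances of the matched pairs.

Hence, for $2\le r\le m$, the cumulant tensor $K_r(X)$ is a sum of $O(1)$ contractions, each along a connected loopless multigraph on $r$ vertices. Every vertex carries the identity matrix or some $A_k$, and has exactly one free index.

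Order the vertices so that each one after the first is adjacent to an earlier one, and contract them in that order. Lemma 1 applies at every step, and $\|I\|_\flat=1$. So the flattening norm of each term is at most the product of the norms of the tensors $A_k$ that it contains.

The terms containing no $A_k$ sum to $K_r(g)$. Consider a term containing exactly one $A_k$. Identity vertices have degree one, so connectedness forces a star centered at $A_k$, with $k=r$. There are $r\,(r-1)!$ such terms, each equal to $A_r$. Thus
$$K_r(X)=K_r(g)+r!\,A_r+Q_r(A).$$
Here $Q_r(A)$ is symmetric, because the other three tensors are, and each of its terms contains at least two factors from $A$. Replacing these factors one at a time gives a constant $C_1=C_1(m)\ge1$ such that
$$\|Q(A)\|\le C_1\rho^2,\qquad \|Q(A)-Q(A')\|\le C_1\rho\,\|A-A'\|\qquad\text{whenever }\|A\|,\|A'\|\le\rho\le1 .$$

Take $\rho=1/(2C_1)$ and $c_0=\rho/2$. Put $T^{(m)}=T$, and $T^{(r)}=0$ for $r<m$. The map
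$$A\mapsto\Big(\big(T^{(r)}-Q_r(A)\big)/r!\Big)_{r=2}^m$$
sends the ball of radius $\rho$ into itself and is a contraction there. At its fixed point, $X$ and $g$ have the same cumulants below order $m$, and their $m$-th cumulants differ by $T$. The moment–cumulant formula gives $\mathbb EX^{\otimes m}=\Gamma+T$.

For $Y\in\mathcal S_+$ we obtain $\langle\Gamma+T,Y\rangle=\mathbb E\,Y(X)\ge0$, so $\Gamma+T\in\mathcal V$ by duality. Applying this to $\pm c_0T/\|T\|_\flat$, for any $T\neq0$, gives (2). ∎

**Proof of Lemma 3.** We adapt the truncation proof of Grothendieck's inequality (Diestel et al., 1995, Chapter 1). The remaining arguments are filled with random signs, as in Khot and Naor (2008).

Since $W$ is multilinear, $|W(x)|\le\operatorname{opt}(W)$ on $[-1,1]^n$. Polarization gives
$$|\langle W,x^{(1)}\otimes\dots\otimes x^{(m)}\rangle|\le M\prod_j\|x^{(j)}\|_\infty,\qquad M:=\frac{m^m}{m!}\operatorname{opt}(W). \tag{4}$$

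*Step 1: a vector-valued inequality.* Fix $1\le a\le m-1$. Write an index tuple as $(i,I,j,J)$, with $I\in[n]^{a-1}$ and $J\in[n]^{m-a-1}$. Let $\Lambda<\infty$ be the supremum of
$$\sum W_{iIjJ}\langle u_{iI},v_{jJ}\rangle \tag{5}$$
over vectors in finite-dimensional Euclidean spaces with $\sum_I\|u_{iI}\|^2\le1$ for all $i$ and $\sum_J\|v_{jJ}\|^2\le1$ for all $j$. We claim that $\Lambda\le CM$.

Let $s$ and $t$ be tensor products of $a-1$ and $m-a-1$ uniform sign vectors in $\mathbb R^n$. Let $\epsilon$ be a uniform sign vector in the Euclidean space. All these sign vectors are independent. For functions $U_i(s,\epsilon)$ and $V_j(t,\epsilon)$ put
$$\Phi(U,V)=\mathbb E\sum W_{iIjJ}U_is_IV_jt_J=\sum W_{iIjJ}\,\mathbb E_\epsilon\big[\mathbb E_s(U_is_I)\,\mathbb E_t(V_jt_J)\big].$$
Applying (4) to the first expression, and Bessel's inequality to the second, gives
$$|\Phi(U,V)|\le M\max_i\|U_i\|_\infty\max_j\|V_j\|_\infty,\qquad |\Phi(U,V)|\le\Lambda\max_i\|U_i\|_2\max_j\|V_j\|_2 .$$

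Now choose $U_i=\sum_Is_I\langle u_{iI},\epsilon\rangle$ and $V_j=\sum_Jt_J\langle v_{jJ},\epsilon\rangle$. Then $\Phi(U,V)$ equals (5). These are polynomials of degree at most $m$ in independent signs, with second moments at most $1$. By Bonami's inequality their fourth moments are at most $9^m$.

Let $\tau=4\cdot3^m$. Let $U_i'$ equal $U_i$ when $|U_i|\le\tau$ and zero otherwise, and define $V_j'$ likewise. Then $\|U_i-U_i'\|_2\le1/4$ and $\|V_j-V_j'\|_2\le1/4$. Hence
$$\Phi(U,V)=\Phi(U',V')+\Phi(U-U',V)+\Phi(U',V-V')\le\tau^2M+\Lambda/2 .$$
Taking the supremum gives $\Lambda\le2\tau^2M$.

*Step 2: weights.* For any vectors $u_{iI},v_{jJ}$, consider the following affine function of two probability vectors $\alpha,\beta$:
$$\frac\Lambda2\Big(\sum_{i,I}\alpha_i\|u_{iI}\|^2+\sum_{j,J}\beta_j\|v_{jJ}\|^2\Big)-\sum W_{iIjJ}\langle u_{iI},v_{jJ}\rangle .$$
Its maximum is nonnegative, by the definition of $\Lambda$. Taking direct sums shows that these functions form a convex cone. By the minimax theorem, one pair $(\alpha,\beta)$ makes all of them nonnegative. Taking scalars $u_{iI},v_{jJ}$ and optimizing their relative scale, we get
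$$\sum W_{iIjJ}u_{iI}v_{jJ}\le\Lambda\Big(\sum\alpha_iu_{iI}^2\Big)^{1/2}\Big(\sum\beta_jv_{jJ}^2\Big)^{1/2}.$$

Let $\mu$ be the average of the uniform vector and the $2(m-1)$ vectors $\alpha,\beta$ obtained for $a=1,\dots,m-1$. Then $\alpha_i,\beta_i\le2m\mu_i$ and $1\le2mn\mu_i$. Writing $\mu_I$ for the product of the weights along $I$, we have
$$\alpha_i\le(2m)^an^{a-1}\mu_i\mu_I,\qquad \beta_j\le(2m)^{m-a}n^{m-a-1}\mu_j\mu_J .$$
So the flattening of $T$ with $a$ row positions has norm at most $\Lambda(2m)^dn^{d-1}$. Since $T$ is symmetric, this covers all flattenings. ∎

**Proof of Lemma 4.** Each cone is preserved by linear substitutions, and setting $x_{b_k}=0$ for all $k$ recovers $Y$ from $\widetilde Y$. At $x=\mathbf 1$ we have $z=0$. An entry of $\widetilde Y$ is the entry of $Y$ at the corresponding pair labels, multiplied by $-1$ for each occurrence of an index $b_k$. A tuple in $\sigma_2$ has an even number of such occurrences, and its labels again form a tuple in $\sigma_2$. Diagonal tuples have diagonal labels. ∎

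**Proof of Lemma 5.** Let $Y=\sum_uu^{\otimes m}$ be feasible. For all $i,j$,
$$\sum_u(u_i^2-u_j^2)(u_i^{m-2}-u_j^{m-2})=1-1-1+1=0 .$$
Each summand is nonnegative and vanishes only if $|u_i|=|u_j|$. So every $u$ is a multiple of a sign vector. The balance constraint gives $\mathbf 1^\top u=0$, and the unit diagonal makes the weights sum to one. The converse inclusion is immediate. ∎

## Appendix B: Proofs of Main Theorems

**Proof of Theorem 1, upper bounds.** Let $\mu$ and $T$ be as in Lemma 3. We do not use the balance constraint.

Let $Y\in\mathcal S_+$ satisfy $Y_{\sigma_2}=1$, and put $Y_\mu(x)=Y(\sqrt{\mu_1}x_1,\dots,\sqrt{\mu_n}x_n)$. Then $Y_\mu\in\mathcal S_+$ and $\langle T,Y_\mu\rangle=\langle W,Y\rangle$. Only even monomials have nonzero Gaussian mean, so
$$\mathbb E\,Y_\mu(g)=\mathbb E\Big(\sum_is_i\sqrt{\mu_i}\,g_i\Big)^m=\gamma .$$
By (2), $|\langle W,Y\rangle|\le\gamma c_0^{-1}\|T\|_\flat\le Cn^{d-1}\operatorname{opt}(W)$.

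For (D), view $W$ as an $m$-linear form. Its norm on $L_2(\mu)^m$ is at most $\|T\|_\flat$, and by (4) its norm on $L_\infty(\mu)^m$ is at most $M$. Passing to complex scalars costs a factor of at most $2^m$. By multilinear Riesz–Thorin interpolation (Bergh and Löfström, 1976, Section 4.4), a form with norms $M_2$ and $M_\infty$ on these spaces has norm at most $M_2^{2/m}M_\infty^{1-2/m}$ on $L_m(\mu)^m$. Hence
$$|W(u)|\le Cn^{1-2/m}\operatorname{opt}(W)\sum_i\mu_iu_i^m\qquad\text{for all }u\in\mathbb R^n .$$
Sum this over the terms of $Y=\sum_uu^{\otimes m}$, and use $\sum_i\mu_iY_{i\dots i}=1$. ∎

**Proof of Theorem 1, lower bounds.** By Lemma 4 it suffices to construct $W$ and $Y$ on $N$ variables, ignoring balance, and then pad $W$ with zeros. After padding, $\operatorname{opt}(W)$ is attained at a balanced vector.

For (D), let $L$ be the largest power of two with $mL\le N$, and let $W=w$ be the form (3). Since $H$ is orthogonal, every $x\in[-1,1]^N$ satisfies
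$$|w(x)|\le\|x^{(m-1)}\|\,\|x^{(m)}\|/L\le1 . \tag{6}$$
Let $\mathbf e_k$ be the $k$-th standard basis vector of $\mathbb R^L$, and put
$$u^{(k)}=(L^{1/m}\mathbf e_k,\dots,L^{1/m}\mathbf e_k,\ h_k,\ h_k),\qquad Y=\frac1L\sum_{k=1}^L\big(u^{(k)}\big)^{\otimes m}, \tag{7}$$
with unused coordinates set to $1$. Then $Y\in\mathcal V$ has unit diagonal. Since $Hh_k=\sqrt L\,\mathbf e_k$, we get $\langle w,Y\rangle=L^{1-2/m}$.

For (P), let $L=\lfloor N/2\rfloor$ and $q=\binom Ld$. Give the $q$ multilinear monomials of degree $d$ in $L$ variables independent random signs, and call their sum $f$. By Hoeffding's inequality and a union bound, some choice of signs has $f^2\le2q(L+1)$ on $\{\pm1\}^L$. On two disjoint blocks $u,v$ of $L$ variables, define
$$W=f(u)f(v),\qquad Y=\big(f(u)+f(v)\big)^2+\big(R_N-e_d(u^2)-e_d(v^2)\big).$$
The even part of the square is $e_d(u^2)+e_d(v^2)$, so $Y_{\sigma_2}=1$. The second bracket is a nonnegative combination of even monomials, so $Y\in\Sigma$.

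A multilinear monomial of degree $m$ has squared Frobenius norm $1/m!$. Hence $\langle W,Y\rangle=2q^2/m!$, while $\operatorname{opt}(W)\le2q(L+1)$. The ratio is $\Omega(n^{d-1})$. ∎

**Proof of Theorem 2.** Choose the pairs in Lemma 4 with $y^*_{a_k}=1$ and $y^*_{b_k}=-1$. Then $\ell:=\sum_kz_k=y^{*\top}x$. Put $\Delta=\ell\,z_1\cdots z_{m-1}$. For $0<\delta<1$, consider the following forms in $z$:
$$Y_\delta^\pm=(1-\delta)\ell^m+\delta R_N\pm m(1-\delta)^{1/m}\delta^{1-1/m}\Delta .$$
As $m\ge4$, the form $\Delta$ has no even monomial, so $Y^\pm_\delta$ has even part $R_N$.

By Hurwitz's classical theorem, $t_1^m+\dots+t_m^m\pm m\,t_1\cdots t_m$ is a sum of squares for even $m$. Substitute $(1-\delta)^{1/m}\ell,\ \delta^{1/m}z_1,\dots,\delta^{1/m}z_{m-1}$. The rest of $Y_\delta^\pm$ is $\delta(R_N-\sum_{k<m}z_k^m)$, which is also a sum of squares. Thus both tensors $\widetilde Y_\delta^\pm$ are feasible.

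For fixed $W$, as $\delta\to0$,
$$\langle W,\widetilde Y^\pm_\delta\rangle-\langle W,Y^*\rangle=\pm m\,\delta^{1-1/m}\langle W,\widetilde\Delta\rangle+O_W(\delta).$$
So optimality of $Y^*$ forces $\langle W,\widetilde\Delta\rangle=0$ for every choice of the pairs. It therefore forces $\langle W,\overline\Delta\rangle=0$, where $\overline\Delta$ is the average of $\widetilde\Delta$ over independent uniform orderings of the two groups.

Write $z_k=v_k^\top x$. The tensor $\widetilde\Delta$ is the symmetrization of $y^*\otimes v_1\otimes\dots\otimes v_{m-1}$. Every factor is orthogonal to $\mathbf 1$, so only the term $p_0T_0$ of $\mathbb EW$ contributes, and
$$\langle\mathbb EW,\overline\Delta\rangle=2^{m-1}p_0n .$$
Each entry of the average of $v_1\otimes\dots\otimes v_{m-1}$ has absolute value at most $(N-m)^{1-m}$. Hence $\|\overline\Delta\|_F^2\le Cn^{2-m}$, and optimality requires
$$|\langle W-\mathbb EW,\overline\Delta\rangle|\ge c\,|p_0|\,n^{d}\,\|\overline\Delta\|_F .$$
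The Cauchy–Schwarz and Markov inequalities give the first bound. Hoeffding's inequality gives the second. ∎

## Appendix C: NP-hardness of the Positive Semidefinite Relaxation

**Proof of Theorem 3.** We reduce from deciding whether a graph with $\nu$ vertices and nonempty edge set $E$ has clique number $\omega\ge k$, where $3\le k\le\nu$.

*A multilinear form.* Multiplying the cubic form of Nesterov (2003) by new variables, put
$$P=v_1\cdots v_{m-3}\sum_{\{i,j\}\in E}w_{ij}u_iu_j .$$
Motzkin and Straus (1965) proved that $\max_{\|u\|=1}\sum_{\{i,j\}\in E}u_i^2u_j^2=(1-1/\omega)/2$. Optimize first over the direction of $w$, and then over the lengths of $u$, $w$ and the $v_i$. The maximum of $P$ on the unit sphere is then
$$\rho_\omega=m^{-d}\sqrt{2(1-1/\omega)} .$$
With $\eta=1/(20\nu^2)$, we have $\rho_k/\rho_{k-1}=\big(1+\frac1{k(k-2)}\big)^{1/2}\ge1+6\eta$.

*Spreading the variables.* Let $L=5d\nu$. Replace the $j$-th variable of $P$ by $\xi_j=L^{-1}\sum_{i\in G_j}x_i$, where the $G_j$ are disjoint groups of $L^2$ new variables. Let $N$ be the total number of new variables. Compute a rational $t$ with $1+\eta\le t\rho_k/\gamma\le1+2\eta$, and put
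$$Y(x)=R_N(x)-tP(\xi).$$
The second term is multilinear in $x$, so $Y_{\sigma_2}=1$.

Let $\bar x$ be obtained by averaging $x$ within each group. Then $\|\bar x\|=\|\xi\|$ and $\bar x_i^2\le\|\xi\|^2/L^2$. Since $R_N$ is convex and invariant under permutations,
$$R_N(x)\ge R_N(\bar x)\ge\gamma\,d!\,e_d(\bar x^2)\ge\gamma(1-d^2/L^2)\|\xi\|^m\ge\gamma(1-\eta)\|\xi\|^m .$$
For the third inequality, note that $d!\,e_d(\bar x^2)/\|\bar x\|^m$ is the probability that $d$ independent draws from the distribution $\bar x^2/\|\bar x\|^2$ are distinct.

*The two cases.* If $\omega<k$, then
$$tP(\xi)\le\gamma\,\frac{1+2\eta}{1+6\eta}\,\|\xi\|^m\le\gamma(1-2\eta)\|\xi\|^m\le(1-\eta)R_N(x).$$
By (1), $Y(x)\ge\eta\|x\|^m$ for all $x$.

If $\omega\ge k$, take a unit vector $x$ that is constant on groups and whose $\xi$ maximizes $P$. By (1), $Y(x)\le\gamma-t\rho_k\le-\eta$.

Thus $Y$ is PSD exactly when $\omega<k$. Passing to $\widetilde Y$ proves the first claim.

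*Optimization.* Consider the convex body
$$\mathcal E=\{Y'\in\mathcal S^{N,m}:\ Y'\in\mathcal S_+,\ Y'_{\sigma_2}=1\}$$
inside the affine space $Y'_{\sigma_2}=1$. By (1), it contains the unit Frobenius ball around $R_N$. By (2) with $T=Y'$, it lies in a ball of radius $O(N^d)$. The tensor $Y$ above either lies at depth at least $\eta$ inside $\mathcal E$, or has distance at least $\eta$ from it. So weak membership in $\mathcal E$ decides the clique problem.

For a convex body with known inner and outer balls, weak membership reduces in oracle-polynomial time to weak linear optimization (Grötschel et al., 1988, Chapter 4). By Lemma 4, optimizing over $\mathcal E$ is the same as solving (P) on $2N$ entities with an objective padded by zeros. ∎

## Appendix D: Analysis of the Example Models

Let $y\ne\pm y^*$ be a sign vector, and let $1\le k\le n/2$ be its Hamming distance to the nearer of $\pm y^*$. Both proofs use
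$$D(y):=\langle Y^*,Y^*-y^{\otimes m}\rangle=n^m-(n-2k)^m\ge2kn^{m-1}. \tag{8}$$

**Proof of Proposition 1.** At $\pm y^*$ we have $z=0$. At $y$, the vector $z/2$ has at most $k$ nonzero entries, each equal to $\pm1$. So (6) gives $|w(z/2)|\le k/(2L)=mk/n$. By (8),
$$W(y^*)-W(y)\ge p_0kn^{m-1}(2-\theta m).$$
Lemma 5 now gives the first claim.

For the second, take $Y$ from (7), with the first block of each $u^{(k)}$ multiplied by $\zeta$. Then $\widetilde Y\in\mathcal D$ and $\langle Y^*,\widetilde Y\rangle\ge0$. Hence
$$\langle W,\widetilde Y\rangle\ge p_0\theta n^mL^{1-2/m}>p_0n^m=\langle W,Y^*\rangle. \qquad ∎$$

**Proof of Proposition 2.** For any fixed tensor $T$, Hoeffding's inequality gives
$$\mathbb P\{\langle Z,T\rangle\ge t\}\le\exp\Big(-\frac{t^2}{2\,m!\,\|T\|_F^2}\Big). \tag{9}$$

*Part 1.* We have $\|Y^*-y^{\otimes m}\|_F^2=2D(y)$. By (8) and (9),
$$\mathbb P\{W(y)\ge W(y^*)\}\le\exp\big(-p_0^2kn^{m-1}/(2\,m!)\big).$$
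There are at most $2n^k$ vectors at distance $k$. A union bound and Lemma 5 complete the proof.

*Part 2.* Write $\|Z\|_{\rm sp}=\max_{\|x\|=1}|Z(x)|$. The maximum of a multilinear map over a product of at most $m$ unit spheres is at most twice its maximum over a product of $1/(2m)$-nets. In dimension $q$ there is such a net with at most $(5m)^q$ points. So (9) gives, with probability $1-O(e^{-n})$,
$$\|Z\|_{\rm sp}\le C\sqrt n,\qquad \|Z\|_\flat\le Cn^{(m-1)/2}.$$
In particular $|Z(y)|\le Cn^{(m+1)/2}$ for every sign vector $y$, which gives the estimate for $\langle W,Y^*\rangle$.

By (1), every feasible $Y$ satisfies
$$\mathbb E\,Y(g)=\mathbb E\,R_n(g)\le\gamma n^d\,(1+O(1/n)). \tag{10}$$
Then (2) gives
$$|\langle Z,Y\rangle|\le Cn^{m-1/2},\qquad 0\le\langle Y^*,Y\rangle\le Cn^m, \tag{11}$$
which proves the upper bound on the value.

For the lower bound, fix pairs as in Lemma 4 and write $z_k=v_k^\top x$. Let $Z'$ be the multilinear tensor whose entries at distinct indices are $\langle Z,v_{k_1}\otimes\dots\otimes v_{k_m}\rangle$. These entries are independent up to symmetry, and each is a sum of $2^m$ independent signs. The same net argument and Hoeffding's inequality give $\|Z'\|_{\rm sp}\le C\sqrt n$ and $\|Z'\|_F^2\ge cn^m$, with probability $1-O(e^{-n})$.

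By (1), $Y=R_N+Z'/\|Z'\|_{\rm sp}$ is PSD, so $\widetilde Y$ is feasible. Since $\widetilde R_N$ is an average of $m$-th powers of sign vectors,
$$\langle W,\widetilde Y\rangle\ge\langle Z,\widetilde Y\rangle\ge\frac{\|Z'\|_F^2}{\|Z'\|_{\rm sp}}-Cn^{(m+1)/2}\ge cn^{m-1/2}.$$
The better of $Y^*$ and $\widetilde Y$ attains the claimed order.

*Part 3.* By (11), a solution has overlap within $O(1/(p_0\sqrt n))$ of the largest feasible overlap. It remains to show that the latter is $\kappa_m+O(1/n)$.

Let $Y$ be feasible with $Y(y^*)>0$. Write $g=t\,y^*/\sqrt n+g_\perp$, where $g_\perp\perp y^*$. The conditional mean of $Y(g)$ given $t$ is a nonnegative polynomial of degree $m$, with leading coefficient $a=Y(y^*)/n^d$. It therefore equals $a|r(t)|^2$ for a monic complex polynomial $r$ of degree $d$. Expanding $r$ in Hermite polynomials gives $\mathbb E|r(t)|^2\ge d!$. By (10), $h(Y)\le\gamma/d!+O(1/n)$.

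Conversely, choose the pairs as in the proof of Theorem 2, and let
$$Y=\gamma\,d!\;e_d(z)^2+\big(R_N(z)-\gamma\,d!\;e_d(z^2)\big).$$
This is a sum of squares with even part $R_N$, so $\widetilde Y$ is feasible. At $y^*$ we have $z=2\cdot\mathbf 1$. Hence
$$h(\widetilde Y)\ge\frac{2^m\gamma\,d!}{n^m}\binom Nd^2=\kappa_m-O(1/n). \qquad ∎$$
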